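# A Square-Root Law for Source Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Is covariance matching still the right source design when the data are not Gaussian? For a Gaussian target with covariance $B$, the source $\mathcal N(0,B)$ is known to minimize the endpoint Wasserstein error of flow matching with $N$ uniform Euler steps. We show that this optimum is unstable, and we determine what replaces it. Consider the targets with covariance $B$ whose potential has Hessian within a fixed factor $\kappa>1$ of $B^{-1}$. On this class the matched source has worst-case error of order $\sqrt{d\|B\|}/N$, however quickly the spectrum decays. A source with covariance proportional to $B^{1/2}$ is minimax among all Gaussian sources, up to a factor $C_\kappa(\log N)^{11/8}$. This holds for every dimension, every $B$ and every $N\ge2$, and competing sources need not commute with $B$. For data with a $1/f^2$ spectrum the law selects $1/f$ noise, and every other power between white and matched noise loses a power of $N$.

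## 1 Introduction

A flow-matching sampler with few steps makes a discretization error that depends on the noise it starts from. Anonymous (2027) posed the choice of source covariance as the problem of minimizing this error, and solved it for Gaussian targets: the source should have the covariance of the data. For other targets they showed that matching is minimax for a one-step covariance deficit. They left the endpoint error open, because Euler iterates leave the law on which that deficit is computed.

The endpoint problem has a different answer. Suppose that a high-variance feature depends on the total energy in $k$ low-variance modes. The feature can be uncorrelated with each mode, so the covariance does not record the dependence. Euler shrinks each mode by a fraction of order $1/N$. Their energy therefore falls by about $\sqrt k/N$ standard deviations, and the velocity field moves the feature accordingly. A matched source generates all modes at the same time, which lets this transfer act at full strength. White noise fixes the feature first, but leaves too few steps for the small modes.

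We prove that the best compromise is the geometric mean of the two sources (Theorem 1). For fixed $B$ and large $N$, the minimax error is
$$\big(\operatorname{tr}B^{1/2}\cdot\operatorname{tr}B^{3/2}\big)^{1/4}/N$$
up to logarithms. We also determine the worst-case error of matching up to constants (Theorem 2). It can exceed the minimax error by a factor of order $\sqrt d$.

**Closest prior work.** We use the problem formulation, the Gaussian oracle and the cosine form of the Euler product from Anonymous (2027). Claustre et al. (2026) and Levy & Elad (2026) design schedules for Gaussian targets. Pidstrigach et al. (2024) and Chen & Vanden-Eijnden (2025) choose the noise to make generation well posed in function space. The latter observe that matched noise fails on Navier–Stokes data while rougher noise, with an adapted schedule, succeeds. They do not derive an optimal roughness. A matrix square root appears in Pandey et al. (2024, Appendix D.3) as the minimizer of a trace criterion for noise design, which does not involve discretization.

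For isotropic sources, Gao & Zhu (2025), Stéphanovitch (2026) and Vardanyan & Dalalyan (2026) prove Wasserstein rates of order $\sqrt d/N$, in some cases up to logarithms. The last two allow broader target classes than ours. These results do not optimize the source covariance. Our bounds depend on dimension only through the spectrum, and come with a lower bound against every Gaussian source.

## 2 Source covariance and worst-case error

Let $x_0\sim\mathcal N(0,A)$ be independent of $x_1\sim\mu$, and put $x_t=(1-t)x_0+tx_1$. Let $P_{N,A,\mu}$ be the output law of $N\ge2$ uniform Euler steps on the exact field $\mathbb E[x_1-x_0\mid x_t]$. For $\kappa>1$ and $A,B\succ0$ on $\mathbb R^d$, define
$$\mathcal P_\kappa(B)=\big\{\mu=e^{-V}dx:\ V\in C^2,\ \operatorname{Cov}\mu=B,\ \kappa^{-1}B^{-1}\preceq\nabla^2V\preceq\kappa B^{-1}\big\},$$
$$\mathcal E_N(A)=\sup_{\mu\in\mathcal P_\kappa(B)}W_2(P_{N,A,\mu},\mu).$$
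The case $\kappa=1$ would be the Gaussian problem. The condition number of $B$ is unrestricted. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and subscripts list any parameters on which the constants depend.

The *modes* are the eigenvectors of $B^{1/2}A^{-1}B^{1/2}$ in the whitened coordinates $\xi=B^{-1/2}x$. Their eigenvalues $c_k$ are the target-to-source variance ratios. For a Gaussian target, mode $k$ has relative error of order $\min\{1,\varepsilon(c_k)\}$, where
$$\varepsilon(c)=(c^{1/2}+c^{-1/2})/N$$
(Lemma A.1). We call a ratio *resolved* if it lies in $[N^{-2},N^2]$.

### 2.1 A norm in which the Gaussian oracle holds

Change coordinates so that the source is $\mathcal N(0,I)$ and the target $X$ has covariance $C=\operatorname{diag}(c_k)$. With $\sigma=(1-t)/t$, we have $x_t/t=Y_\sigma:=X+\sigma Z$ for a standard Gaussian $Z$. Put $m_\sigma(y)=\mathbb E[X\mid Y_\sigma=y]$ and $\sigma_n=N/n-1$. Euler becomes $y_1=\sigma_1x_0+\mathbb EX$ and
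$$y_{n+1}=\mathcal T_n(y_n):=(1-\eta_n)y_n+\eta_nm_{\sigma_n}(y_n),\qquad \eta_n=1-\sigma_{n+1}/\sigma_n. \tag{1}$$

Let $|y|_C=|C^{1/2}y|$, and let $W_{2,C}$ be the Wasserstein distance for this norm. In the original coordinates the squared norm is $x^\top A^{-1}BA^{-1}x$. It is a multiple of $|x|^2$ exactly when $A\propto B^{1/2}$.

**Proposition 1 (stability).** *For $\mu\in\mathcal P_\kappa(B)$ and $n\ge1$, the map $\mathcal T_{N-1}\circ\dots\circ\mathcal T_n$ is $\frac{(1+\kappa)^2}4$-Lipschitz in $|\cdot|_C$.*

**Proposition 2 (oracle bound).** *Let $\widetilde S^2=\sum_k\min\{c_k^2,(c_k+c_k^3)/N^2\}$. For every $\mu\in\mathcal P_\kappa(B)$,*
$$W_{2,C}(P_{N,A,\mu},\mu)\lesssim_\kappa \widetilde S\log N. \tag{2}$$
*If all $c_k\le1$, then also*
$$W_{2,C}(P_{N,A,\mu},\mu)\lesssim_\kappa \widetilde S+\frac1N\int_0^1\Big(\sum_k\frac{c_k^3}{(c_k+\sigma^2)^3}\Big)^{1/2}d\sigma. \tag{3}$$

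Up to constants, $\widetilde S$ is the error for the Gaussian target in the same norm. The proofs are in Appendices A.3 and A.4.

### 2.2 Transfer of error between modes

**Proposition 3 (error transfer).** *There is an absolute constant $K$ with the following property. Let $1\le\gamma\le N^2$, and let the unit vector $v$ have at least $3/4$ of its squared norm on modes with ratios in $[1/\gamma,\gamma]$. Let $s$ be resolved, and suppose that $M$ resolved modes have ratios in $[s,2s]$. If $T:=M/(s+s^{-1})\ge K\gamma^3$, then some $\mu\in\mathcal P_\kappa(B)$ satisfies*
$$\mathbb E_{P_{N,A,\mu}}\langle v,\xi\rangle-\mathbb E_\mu\langle v,\xi\rangle\ \gtrsim\ \min\{1,\kappa-1\}\,\frac{\sqrt T}{\gamma N\log(2+\gamma/s)}. \tag{4}$$

The target couples one linear feature to the energy of half of the $M$ modes, and has covariance exactly $B$ (Appendix A.5).

### 2.3 The minimax source

Let $b_k$ be the eigenvalues of $B$. Define
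$$S_\star^2=\min_{a>0}\sum_k\min\Big\{b_k,\ \frac{a\,b_k^{1/2}+b_k^{3/2}/a}{N^2}\Big\}, \tag{5}$$
and let $a_\star$ attain the minimum.

**Theorem 1 (square-root law).** *For every $\kappa>1$, every $d$, every $B\succ0$ and every $N\ge2$,*
$$\frac{S_\star}{(\log N)^{3/8}}\ \lesssim_\kappa\ \inf_{A\succ0}\mathcal E_N(A)\ \le\ \mathcal E_N(a_\star B^{1/2})\ \lesssim_\kappa\ S_\star\log N .$$

The upper bound is Proposition 2 with $C=B^{1/2}/a_\star$. For the lower bound, a source that is accurate on the Gaussian target must resolve many modes. By Proposition 3, these modes corrupt every high-variance direction unless that direction is given a ratio far from one. Such ratios raise the Gaussian error in turn (Appendix A.6).

The optimal source does not depend on $\kappa$. For fixed $B$ and large $N$, its scale is $a_\star=(\operatorname{tr}B^{3/2}/\operatorname{tr}B^{1/2})^{1/2}$. By a change of variables, the theorem covers any quadratic loss $x^\top Hx$ with $H\succ0$. The rule then reads $AHA\propto B$.

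## 3 Matched, white and square-root sources

**Theorem 2 (worst-case error of matching).** *For every $\kappa>1$, $d$, $B\succ0$ and $N\ge2$,*
$$\min\{1,\kappa-1\}\frac{\sqrt{d\|B\|}}N\ \lesssim\ \mathcal E_N(B)\ \lesssim_\kappa\ \frac{\sqrt{d\|B\|}}N .$$

The Gaussian error of matching is of order $\sqrt{\operatorname{tr}B}/N$. Any fixed departure from $\kappa=1$ thus replaces the average eigenvalue by the largest one.

**Corollary 1 (power-law spectra).** *Let $b_k=k^{-\alpha}$ with $\alpha>1$, and let $d\ge2N^8$ ($d\ge2N^2$ suffices if $\alpha\ge2$). With constants depending on $\alpha$ and $\kappa$, the worst-case errors are as follows.*

| source | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|
| matched, $A=B$ | $\asymp\sqrt d/N$ | $\asymp\sqrt d/N$ |
| white, any scale | $\gtrsim N^{-\frac{2\alpha-2}{2\alpha-1}}$ | $\gtrsim N^{-\frac{2\alpha-2}{2\alpha-1}}$ |
| square root at its best scale; also the minimax error | $N^{-\frac{4\alpha-4}{3\alpha-2}}$ up to logarithms | $\asymp1/N$ |

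*For $\alpha=2$ and each $p\in[0,1]\setminus\{1/2\}$, there is $\nu>0$ such that $\inf_a\mathcal E_N(aB^p)\ge N^{-1+\nu}$ for all large $N$.*

The decay $\alpha=2$ is that of Brownian and Ornstein–Uhlenbeck paths. There, $p=1/2$ is the only exponent in $[0,1]$ that achieves error $N^{-1+o(1)}$ at all resolutions.

## 4 Conclusion and Future Work

On every class $\mathcal P_\kappa(B)$ with $\kappa>1$, a scaled square root of the data covariance is a minimax Gaussian source up to logarithms. It requires the same statistics as covariance matching. The result concerns exact fields, uniform Euler steps and worst-case Wasserstein error, so it does not predict the FID of a trained network. The logarithmic gap, the optimal dependence on $\kappa$, and other solvers and grids are left for future work.

## A Proofs

**Setting.** We use the coordinates of Section 2.1 and write $\tau=\sigma^2$, $\sigma_0=\infty$, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. For $1\le n\le N-2$,
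$$\sigma_n\le4\sigma_{n+1},\qquad \sigma_n-\sigma_{n+1}\le2(1+\sigma_{n+1})^2/N. \tag{A.1}$$
For a strongly log-concave density $e^{-V}$ we use two standard inequalities:

- Brascamp–Lieb (1976): $\operatorname{Var}g\le\mathbb E\langle\nabla g,(\nabla^2V)^{-1}\nabla g\rangle$.
- Cramér–Rao: $\operatorname{Cov}\succeq(\mathbb E\nabla^2V)^{-1}$.

### A.1 The Gaussian Euler product

For a ratio $c$, put $\phi=\arctan(\sqrt c/\sigma)$, with value $\phi_n$ at $\sigma_n$. Let $\theta_n=\phi_{n+1}-\phi_n$ and $\Pi_n=\prod_{l<n}\cos\theta_l$. For a Gaussian target, $\Pi_N$ is the output standard deviation relative to the target (Anonymous, 2027, Lemma A.1).

**Lemma A.1.** *For every $c>0$, we have $\theta_n\le\varepsilon(c)$, $\ 1-\Pi_n\le\varepsilon(c)\sin\phi_n$, and $1-\Pi_N\asymp\min\{1,\varepsilon(c)\}$. If $c$ is resolved, then $\Pi_N\gtrsim1$. In that case the first index $n_*$ with $\sigma_{n_*}\le2\sqrt c$ satisfies $\sigma_{n_*}\ge\sqrt c/2$ and $1-\Pi_{n_*}\gtrsim\varepsilon(c)$.*

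*Proof.* By Cauchy–Schwarz, $d\phi/dt=\sqrt c(1+\sigma)^2/(c+\tau)\le N\varepsilon$. Hence $\theta_n\le\varepsilon$, and $1-\Pi_n\le\frac12\sum_{l<n}\theta_l^2\le\frac12\varepsilon\phi_n\le\varepsilon\sin\phi_n$.

On $\sigma\in[2\sqrt c,4\sqrt c]$ the angle changes by an absolute constant, and $d\phi/dt\asymp N\varepsilon$. This interval is therefore covered by $O(1+1/\varepsilon)$ steps of index below $n_*$. Cauchy–Schwarz gives $\sum_{l<n_*}\theta_l^2\gtrsim\min\{1,\varepsilon\}$. Since $\cos\theta\le e^{-\theta^2/2}$, we get $1-\Pi_{n_*}\gtrsim\min\{1,\varepsilon\}$.

If $c$ is resolved, then $\varepsilon\le2$, $\sigma_1\ge\sqrt c/2$ and $\sigma_{N-1}\le2\sqrt c$. With (A.1), these give $\sigma_{n_*}\ge\sqrt c/2$ and $\theta_n\le\arctan2$ for all $n$. As $\sum\theta_n=\pi/2$, it follows that $\Pi_N\gtrsim1$. □

### A.2 Posterior estimates

Put
$$P=C(C+\tau)^{-1},\quad Q=I-P,\quad G=(PQ)^{1/2},\quad \bar X=(X-m_\sigma(y))/\sigma,\quad \tilde X=P^{-1/2}\bar X .$$
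The Jacobian of $m_\sigma$ is $J=\operatorname{Cov}(\bar X\mid y)$. The posterior potential has Hessian $\nabla^2V+\tau^{-1}I$. As in Gao et al. (2024), the two standard inequalities give
$$C(C+\kappa\tau)^{-1}\preceq J\preceq\kappa C(\kappa C+\tau)^{-1}. \tag{A.2}$$
Both bounds differ from $P$ by at most $(\kappa-1)PQ$. Thus
$$0\prec J\prec I,\qquad J\preceq\kappa P,\qquad J=P+GEG\ \text{ with }\ \|E\|\le\kappa-1. \tag{A.3}$$
By (A.2) the velocity field is Lipschitz uniformly in $t$. So the exact flow $y(\sigma)$ exists, solves $y'=(y-m_\sigma(y))/\sigma$, and has the density $p_\sigma$ of $Y_\sigma$. Also $-\nabla^2\log p_\sigma=(I-J)/\tau$.

**Lemma A.2.** *For Lipschitz $g$,*
$$\|\operatorname{Cov}(g,\tilde X\tilde X^\top\mid y)\|_F^2\le4\kappa^2\operatorname{Var}(g\mid y). \tag{A.4}$$
*With $\hat g_\sigma(y)=\mathbb E[g(X)\mid Y_\sigma=y]$ and $b=\operatorname{Cov}(g,\bar X\mid Y_\sigma)$,*
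$$\mathbb E\Big(\sigma\frac d{d\sigma}\hat g_\sigma(y(\sigma))\Big)^2=\mathbb E\|\operatorname{Cov}(g,\bar X\bar X^\top\mid Y_\sigma)\|_F^2+\mathbb E\langle b,(I-J)b\rangle. \tag{A.5}$$

*Proof.* The posterior law of $\tilde X$ is centred and $\kappa^{-1}$-strongly log-concave. Hence $\operatorname{Var}\langle\tilde X,H\tilde X\rangle\le4\kappa^2\|H\|_F^2$ for symmetric $H$. Cauchy–Schwarz and duality give (A.4).

Both $p_\sigma$ and $p_\sigma\hat g_\sigma$ solve $\partial_\sigma=\sigma\Delta$, and $y'=-\sigma\nabla\log p_\sigma$. So the derivative of $\hat g$ along the flow is $\sigma\mathcal L\hat g$, where $\mathcal L=\Delta+\nabla\log p_\sigma\cdot\nabla$. Integration by parts gives Bochner's identity
$$\mathbb E(\mathcal L\hat g)^2=\mathbb E\|\nabla^2\hat g\|_F^2+\tau^{-1}\mathbb E\langle\nabla\hat g,(I-J)\nabla\hat g\rangle .$$
There are no boundary terms, because the derivatives of $\hat g$ are bounded posterior cumulants and $p_\sigma$ has Gaussian tails. Now substitute $\nabla\hat g=b/\sigma$ and $\nabla^2\hat g=\operatorname{Cov}(g,\bar X\bar X^\top\mid y)/\tau$. □

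### A.3 Stability (Proposition 1)

By (A.3), the Jacobian of step $l$ is $M_l=D_l+K_l$, where
$$D_l=\frac{C+\sigma_l\sigma_{l+1}}{C+\tau_l}\preceq\Big(\frac{C+\tau_{l+1}}{C+\tau_l}\Big)^{1/2},\qquad K_l=\eta_lG_lE_lG_l .$$
Moreover $\|M_l\|\le1$, a discrete form of the contraction of Kim & Milman (2012).

Write $M_{j:l}=M_{j-1}\cdots M_l$, and likewise for $D$. Expanding twice gives
$$M_{N:n}=D_{N:n}+\sum_{j\ge n}D_{N:j+1}K_jD_{j:n}+\sum_{j>l\ge n}D_{N:j+1}K_jM_{j:l+1}K_lD_{l:n}.$$
The diagonal factors satisfy
$$\|C^{1/2}D_{N:j+1}G_j\|\le\sigma_j,\qquad\|G_lD_{l:n}C^{-1/2}\|\le1/\sigma_n,\qquad\|G_j\|\le1/2 .$$
Also $\sum_{j\ge l}\eta_j\sigma_j=\sigma_l$. Therefore
$$\|C^{1/2}M_{N:n}C^{-1/2}\|\le1+(\kappa-1)+\frac{(\kappa-1)^2}4\sum_{l\ge n}\frac{\eta_l\sigma_{l+1}}{\sigma_n}\le\frac{(1+\kappa)^2}4.\qquad\square$$

### A.4 Oracle bound (Proposition 2)

**Lemma A.3 (acceleration).** $\mathbb E|y''(\sigma)|_C^2\lesssim_\kappa\operatorname{tr}P^3$.

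*Proof.* We have $y''=-\sigma^{-1}\frac d{d\sigma}m_\sigma(y(\sigma))$. Let $t_{jkl}=\mathbb E[\bar X_j\bar X_k\bar X_l\mid y]$. By (A.5) with $g=X_j$,
$$\mathbb E|y''|_C^2=\mathbb E\sum_{j,k,l}\frac{c_j}\tau t_{jkl}^2+\mathbb E\operatorname{tr}\Big(\frac C\tau J^2(I-J)\Big).$$
The lower bound in (A.2) gives $C/\tau\preceq\kappa J(I-J)^{-1}$. So the trace is at most $\kappa\operatorname{tr}J^3\le\kappa^4\operatorname{tr}P^3$. We split the sum according to $c_j$, working under the posterior.

*Indices with $c_j\le\tau$.* Write $t_{jkl}^2=P_jP_kP_l\,\tilde t_{jkl}^2$. The tensor $\tilde t$ is symmetric, and (A.4) gives $\sum_{k,l}\tilde t_{jkl}^2\le4\kappa^3$. Since $P_jP_kP_l\le(P_j^3+P_k^3+P_l^3)/3$, these indices contribute at most $4\kappa^3\operatorname{tr}P^3$.

*Indices with $c_j>\tau$.* The function $\bar X_k\bar X_l$ has mean-zero gradient. By integration by parts it is uncorrelated with $\partial_jV+X_j/\tau$. Thus $t_{jkl}=-\sigma\operatorname{Cov}(\partial_jV,\bar X_k\bar X_l)$. Brascamp–Lieb gives $\operatorname{Var}(\partial_jV)\le\mathbb E\,\partial_{jj}V\le\kappa/c_j$. By (A.4), index $j$ contributes at most $4\kappa^3\le32\kappa^3P_j^3$. □

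*Proof of Proposition 2.* Euler commutes with translations of the target, so assume $\mathbb EX=0$. Let $\mathrm{Lip}_n$ be the Lipschitz constant in $|\cdot|_C$ of $\mathcal T_{N-1}\circ\dots\circ\mathcal T_n$, with $\mathrm{Lip}_N=1$. By the triangle inequality, the error is at most
$$\mathrm{Lip}_1\,W_{2,C}\big(\mathcal N(0,\tau_1I),p_{\sigma_1}\big)+\sum_{n=1}^{N-1}\mathrm{Lip}_{n+1}\,W_{2,C}\big((\mathcal T_n)_\#p_{\sigma_n},p_{\sigma_{n+1}}\big).$$

*First step.* Since $(y/\sigma)'=-m_\sigma/\sigma^2$, its error is at most $\sup_{\sigma\ge\sigma_1}(\mathbb E|m_\sigma|_C^2)^{1/2}$. By (A.2), $-\nabla^2\log p_\sigma\succeq(\kappa C+\tau)^{-1}$. Write $J=P^{1/2}HP^{1/2}$ with $\|H\|\le\kappa$. Brascamp–Lieb for $p_\sigma$ and the inequality $c_jP_jc_k\le c_j^2P_j+c_k^2P_k$ give, for $\sigma\ge\sigma_1$,
$$\mathbb E|m_\sigma|_C^2\le\kappa\,\mathbb E\sum_{j,k}c_jP_jc_kH_{jk}^2\le2\kappa^3\sum_j\frac{c_j^3}{c_j+\tau_1}\lesssim_\kappa\widetilde S^2 .$$

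*Last step.* Coupling $m_{\sigma}(Y_\sigma)$ with $X$ at $\sigma=\sigma_{N-1}$ bounds its squared error by $\sum_jc_j\min\{c_j,\tau_{N-1}\}\lesssim\widetilde S^2$.

*Other steps.* The map $\mathcal T_n$ is an Euler step in $\sigma$. By Taylor's formula, (A.1), Lemma A.3 and Proposition 1, these steps contribute at most $C_\kappa$ times
$$\frac1N\int_{1/N}^N(1+\sigma)^2(\operatorname{tr}P^3)^{1/2}\,d\sigma. \tag{A.6}$$
For $1/N\le\sigma\le1$ we have $\tau P_j^3/N^2\le\min\{c_j/N^2,c_j^2\}$. For $1\le\sigma\le N$ we have $\tau^3P_j^3/N^2\le\min\{c_j^3/N^2,c_j^2\}$. Hence (A.6) is $\lesssim\widetilde S\int_{1/N}^Nd\sigma/\sigma$, which proves (2).

Now suppose $\|C\|\le1$. The factorization of $J$ gives $\|C^{1/2}JC^{-1/2}\|\le\kappa/\tau$. So for $l\le N-2$, step $l$ has Lipschitz constant at most
$$\frac{\sigma_{l+1}}{\sigma_l}\Big(1+\frac\kappa{\sigma_l}\big(\sigma_{l+1}^{-1}-\sigma_l^{-1}\big)\Big).$$
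Multiply these bounds down to the last grid point in $[1,4]$, and then apply Proposition 1. This gives $\mathrm{Lip}_n\lesssim_\kappa(1+\sigma_n)^{-1}$, which removes one factor $1+\sigma$ from (A.6). The range $\sigma\ge1$ then contributes $\lesssim(\operatorname{tr}C^3)^{1/2}/N\le\widetilde S$, and (3) follows. □

### A.5 Error transfer (Proposition 3)

#### A.5.1 Senders and receivers

Work in the whitened modal coordinates $\xi_j=X_j/\sqrt{c_j}$. Among the $M$ modes, call the $k=\lfloor M/2\rfloor$ on which $|v_i|$ is smallest the *senders*. They carry at most half of the squared norm of $v$. Denote their coordinates by $x\in\mathbb R^k$; a superscript $x$ will denote the sender block of a vector.

All other modes with ratios in $[1/\gamma,\gamma]$ are *receivers*. The projection of $v$ on them has norm at least $1/2$. Let $u$ be its normalization, and put $w=\langle u,\xi\rangle$.

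Our target will be even in $x$, and the remaining modes will be independent standard Gaussians. Neither group then has any mean error. So we discard the remaining modes, and it suffices to prove (4) for $w$.

Indexing senders by $i$ and receivers by $j$, put
$$L=\log(2+\gamma/s),\quad h=\sqrt{\gamma+2s},\quad\Delta=\sqrt k\,\varepsilon(s),\quad\chi=\sum_ju_j^2\min\{1,s/c_j\}.$$
Since $\chi\ge\min\{1,s\}/\gamma$, the hypothesis $T\ge K\gamma^3$ implies
$$k\gtrsim KL^2,\qquad \Delta\chi\gtrsim\frac{\sqrt T\max\{1,s\}}{\gamma N}\gtrsim\sqrt K\,\frac hN. \tag{A.7}$$
Also $\Delta\lesssim\sqrt k$ and $h\lesssim N$. Set $\delta=\delta_0\min\{1,\kappa-1\}/L$, where $\delta_0$ is a small absolute constant.

#### A.5.2 The target

Fix a smooth $\psi$ with $\psi(q)=(q-1)/2$ on $[0,9]$ that is constant on $[16,\infty)$. Define
$$F=k\sin(w/\sqrt k)\,\psi(|x|^2/k),\qquad g=\partial_wF,\qquad \Phi=\delta F+\tfrac12\alpha_x|x|^2+\tfrac12\alpha_ww^2,$$
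and let $\mu\propto e^{-|\xi|^2/2-\Phi}$. Direct differentiation gives
$$\|\nabla^2F\|\lesssim1,\quad|\nabla_xF|\lesssim|w|,\quad|x\cdot\nabla_xF|\lesssim\min\{k,\sqrt k|w|\},\quad|g|\lesssim\big||x|^2-k\big|/\sqrt k .$$

**Lemma A.4.** *The constants $\alpha_x,\alpha_w$ can be chosen so that $\operatorname{Cov}\mu=I$, $\ \sup\|\nabla^2\Phi\|\lesssim\delta$ and $\|\nabla\Phi\|_{L^2(\mu)}\lesssim\delta$.*

*Proof.* Consider the box $|\alpha_x|\le K_1\delta/\sqrt k$, $|\alpha_w|\le K_1\delta$, with $K_1\delta\le1/10$. For small $\delta$, the law $\mu$ is $\frac12$-strongly log-concave throughout the box. Integration by parts gives
$$(1+\alpha_x)\mathbb E|x|^2=k-\delta\,\mathbb E[x\cdot\nabla_xF],$$
$$(1+\alpha_w)\mathbb Ew=-\delta\,\mathbb Eg,\qquad(1+\alpha_w)\operatorname{Var}w=1-\delta\operatorname{Cov}(w,g).$$
The first identity and Brascamp–Lieb give $\operatorname{Var}|x|^2\lesssim k$ and $\|g\|_2\lesssim1+\delta\|w\|_2$. The second gives $\|w\|_2\lesssim1+\delta\|g\|_2$. Hence $\|w\|_2+\|g\|_2\lesssim1$, with a constant independent of $K_1$.

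For a large absolute $K_1$, and then small $\delta_0$, the continuous map
$$(\alpha_x,\alpha_w)\mapsto\big(-\delta\,\mathbb E[x\cdot\nabla_xF]/k,\ -\delta\operatorname{Cov}(w,g)\big)$$
therefore sends the box into itself. At a Brouwer fixed point, $\mathbb E|x|^2=k$ and $\operatorname{Var}w=1$. The law is orthogonally invariant in $x$, and the directions orthogonal to $x$ and $u$ are independent standard Gaussians. So the covariance is $I$. The bounds on $\Phi$ follow from those on $F$. □

For small $\delta_0$, this target lies in $\mathcal P_{\min\{\kappa,2\}}(B)$. In particular Lemma A.2 applies with absolute constants.

#### A.5.3 The error recursion

Use the normalized state $z=(C+\tau)^{-1/2}y$, and regard functions of the angles as diagonal matrices. The posterior of $\xi$ given $z$ is $\mathcal N(\sin\phi\,z,Q)$ reweighted by $e^{-\Phi}$. Put $r(z)=-\mathbb E[\nabla\Phi\mid z]$. Its receiver block is a scalar multiple $r^wu$ of $u$. Integration by parts gives
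$$\mathbb E[\xi\mid z]=\sin\phi\,z+Qr,\qquad \nabla_zr=-\big(\mathbb E[\nabla^2\Phi\mid z]-\operatorname{Cov}(\nabla\Phi\mid z)\big)\sin\phi. \tag{A.8}$$
By Brascamp–Lieb, the covariance in (A.8) has norm $O(\delta^2)$.

Substitute (A.8) into the flow equation and into (1). The exact flow $z$ and the Euler iterates $\hat z_n$ satisfy
$$dz=d(\sin\phi)\,r,\qquad \hat z_{n+1}=\cos\theta_n\,\hat z_n+\omega_nr_n(\hat z_n),\qquad\omega_n=\sin\theta_n\cos\phi_n .$$
This includes $n=0$, where $r_0=\mathbb E\xi$. Start both at the same $z_0\sim\mathcal N(0,I)$. Then $z_N\sim\mu$, and $\hat z_N$ is the Euler output.

Subtract the Gaussian error by setting
$$e_n=\hat z_n-z_n=-(I-\Pi_n)z_0+f_n,\qquad\zeta_n=r_n(\hat z_n)-r_n(z_n).$$
Then $f_0=0$ and
$$f_{n+1}=\cos\theta_nf_n+\omega_n\zeta_n+\ell_n, \tag{A.9}$$
$$\ell_n=(I-\cos\theta_n)(z_0-z_n)+\omega_nr_n(z_n)-\int_{\text{step }n}d(\sin\phi)\,r .$$

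We first bound $\ell_n$. Along the exact flow, $\|r\|_2\lesssim\delta$. Applying Lemma A.2 to each component of $\nabla\Phi$ and summing gives
$$\|\sigma\,dr/d\sigma\|_2\lesssim\delta\|P\|^{1/2}\le\delta\min\{1,h/\sigma\}.$$
Since $|d\log\sigma/dt|\le2(\sigma+1/\sigma)$, on step $n$ we get
$$\|r-r_n(z_n)\|_2\lesssim\delta(h+1/\sigma_n)/N .$$
On the last step this follows directly from $\|r\|_2\lesssim\delta$. For a mode of ratio $c\le h^2$, we also have
$$0\le\omega_n-(\sin\phi_{n+1}-\sin\phi_n)\le\theta_n^2,\qquad\frac{\omega_n}{\sigma_n}\le\frac{\theta_n}{\sqrt c},\qquad\theta_n\le\frac{h+c^{-1/2}}N. \tag{A.10}$$
The sender angles and their derivatives are comparable to those at ratio $s$. The flow equation gives $\|(z_n-z_0)^x\|_2\lesssim\delta$ and $\|(z_n-z_0)_j\|_2\lesssim\delta|u_j|$. Combining these facts with (A.7),
$$\|\ell_n^x\|_2\lesssim\delta\,\theta_n(s)\frac{h+s^{-1/2}}N\lesssim\delta\,\theta_n(s)\Delta,\qquad\|\ell_{n,j}\|_2\lesssim\delta|u_j|\,\theta_n(c_j)\frac hN. \tag{A.11}$$

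#### A.5.4 Bounds on the remainder

Put $q_n=\sin\phi_n(s)$ and $\Omega=\sum_{n,j}u_j^2\omega_n(c_j)q_n^2$. Since $\sum_n\omega_n\le\pi/2$, we have $\Omega\le\pi/2$.

If $\tau_n>c$, then $q_n^2\le s/c$. If $\tau_n\le c$, then $\omega_n(c)\le(\tau_n-\tau_{n+1})/c$, so these indices contribute at most $\frac sc\int_0^c\frac{d\tau}{s+\tau}$ to $\sum_n\omega_n(c)q_n^2$. Hence
$$\Omega\lesssim L\chi. \tag{A.12}$$

Let $X_*=\max_{n\ge1}\|f_n^x\|_2/q_n$ and $U_*=\max_n\sum_j|u_j|\|f_{n,j}\|_2$. By Lemma A.1,
$$\|e_n^x\|_2\lesssim q_n(\Delta+X_*),\qquad\|\langle u,\sin\phi_n\,e_n\rangle\|_2\lesssim h/N+U_* .$$
The function $\Phi$ depends only on $(x,w)$, so (A.8) yields
$$\|\zeta_n\|_2\lesssim\delta\big(q_n^2(\Delta+X_*)+h/N+U_*\big).$$
Sum (A.9), using (A.11) and $\sum_{l<n}\theta_l(s)\lesssim q_n$. This gives
$$X_*\lesssim\delta(\Delta+X_*+U_*),\qquad U_*\lesssim\delta\big(\Omega(\Delta+X_*)+h/N+U_*\big).$$
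For small $\delta_0$ we conclude that
$$X_*\lesssim\delta\Delta,\qquad U_*\lesssim\delta(\Omega\Delta+h/N). \tag{A.13}$$

#### A.5.5 The force on the receivers

**Lemma A.5.** *For every $n<N$,*
$$\mathbb E\zeta_n^w=\frac\delta{2\sqrt k}\sum_i\sin^2\phi_n(c_i)\big(1-\Pi_n(c_i)^2\big)+O\Big(\delta(\delta+k^{-1/2})\Delta q_n^2+\delta\big(h/N+U_*\big)\Big).$$

*Proof.* Write $\zeta_n^w=\int_0^1\langle\nabla r^w(z^\lambda),e_n\rangle\,d\lambda$ with $z^\lambda=z_n+\lambda e_n$. By (A.8), the receiver block contributes $O(\delta(h/N+U_*))$. In the sender block,
$$\nabla_xr^w=-\sin\phi_n\big(\delta\,\mathbb E[\nabla_xg\mid z^\lambda]+O(\delta^2)\big). \tag{A.14}$$

Let $D_\lambda=I-\lambda(I-\Pi_n)$, so that $0\preceq D_\lambda\preceq I$. By (A.8) and (A.13), both $(z^\lambda-D_\lambda z_0)^x$ and $r(z^\lambda)$ have $L^2$ norm $O(\delta\sqrt k)$. Therefore
$$\big\|\mathbb E[x\mid z^\lambda]-\sin\phi_nD_\lambda z_0^x\big\|_2\lesssim\delta\sqrt k,\qquad\big\|\mathbb E[w\mid z^\lambda]\big\|_2\lesssim1+\delta\sqrt k. \tag{A.15}$$

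The field $\sqrt k\,\nabla_xg-x$ is $O(1)$-Lipschitz and vanishes on $\{w=0,\ |x|\le3\sqrt k\}$. Its norm is thus $\lesssim|w|+(|x|-3\sqrt k)_+$. Under every posterior, $w$ and $|x|$ have variance at most $2$, and $\mathbb E|x|\le|\mathbb Ex|+\sqrt{2k}$. Since $\|(|z_0^x|-\sqrt k)_+\|_2\le1$, (A.15) gives
$$\big\|\mathbb E[\nabla_xg\mid z^\lambda]-k^{-1/2}\sin\phi_nD_\lambda z_0^x\big\|_2\lesssim\delta+k^{-1/2}.$$

Insert this in (A.14) and pair it with $e_n^x=-(I-\Pi_n)z_0^x+f_n^x$. Here $\|e_n^x\|_2\lesssim\Delta q_n$ and $\|f_n^x\|_2\lesssim\delta\Delta q_n$, which gives the stated error. The main term follows from $\int_0^1D_\lambda\,d\lambda=(I+\Pi_n)/2$. □

*Proof of Proposition 3.* By (A.9) and (A.11), the mean error in $w$ is
$$\mathbb E\langle u,f_N\rangle=\sum_{n,j}u_j^2\frac{\Pi_N(c_j)}{\Pi_{n+1}(c_j)}\,\omega_n(c_j)\,\mathbb E\zeta_n^w+O(\delta h/N).$$
The receivers are resolved, so the quotients lie between an absolute constant and $1$. All main terms in Lemma A.5 are nonnegative.

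For sender $i$, keep only the indices $n\ge n_*(c_i)$. For these, Lemma A.1 gives $\sin^2\phi_n(c_i)\ge1/5$ and $1-\Pi_n(c_i)\gtrsim\varepsilon(s)$. By (A.10) and $\sigma_{n_*}\ge\sqrt s/2$,
$$\sum_{n\ge n_*}\omega_n(c_j)\ge1-\sin\phi_{n_*}(c_j)\gtrsim\min\{1,s/c_j\}.$$
The main terms therefore sum to at least $c_0\delta\Delta\chi$, for an absolute $c_0>0$.

By (A.12) and (A.13), the errors sum to
$$O\big(\delta(\delta+k^{-1/2})L\Delta\chi+\delta h/N\big).$$
Since $\delta L\le\delta_0$, (A.7) makes this less than half of $c_0\delta\Delta\chi$ for small $\delta_0$ and large $K$. The mean error is thus $\gtrsim\delta\Delta\chi$, and (A.7) gives (4). □

### A.6 The square-root law (Theorem 1)

*Upper bound.* For $A=a_\star B^{1/2}$ we have $c_k=\sqrt{b_k}/a_\star$, $\ W_2=a_\star W_{2,C}$ and $a_\star\widetilde S=S_\star$. Apply (2).

*Lower bound.* Fix $A\succ0$, and write $\mathcal E=\mathcal E_N(A)$, $\rho=N^2\mathcal E^2$ and $\widehat C=B^{1/2}A^{-1}B^{1/2}$. Let $v_i$ be orthonormal eigenvectors of $B$ with eigenvalues $b_i$. Put
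$$\bar\varepsilon_i=\langle v_i,\min\{1,\varepsilon(\widehat C)\}v_i\rangle\ge2/N .$$

For the Gaussian target, the output has variance $b_i|\Pi_N(\widehat C)v_i|^2$ along $v_i$. The squared $W_2$ distance dominates the sum of the squared distances between these marginals. Moreover $1-|\Pi_Nv_i|\ge\frac12\langle v_i,(I-\Pi_N)v_i\rangle$. By Lemma A.1, it follows that $\sum_ib_i\bar\varepsilon_i^2\lesssim\mathcal E^2$.

Let $\mathcal I=\{i:\bar\varepsilon_i<1/4\}$ and $\gamma_i=(4N\bar\varepsilon_i)^2$. Then
$$\sum_{i\notin\mathcal I}b_i\lesssim\mathcal E^2,\qquad\sum_{i\in\mathcal I}b_i\gamma_i\lesssim\rho. \tag{A.16}$$
If $\mathcal I$ is empty we are done, because $S_\star^2\le\operatorname{tr}B$. Otherwise let $\Gamma=\sum_{i\in\mathcal I}1/\gamma_i$.

For $i\in\mathcal I$ we have $1\le\gamma_i\le N^2$. By Markov's inequality, $v_i$ has at least $3/4$ of its squared norm on modes with $c+1/c\le\gamma_i$. Computing a trace in the basis $(v_i)$ gives
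$$\sum_{c_k\text{ resolved}}(c_k+1/c_k)^{-1}\ge\tfrac34\Gamma .$$
The resolved ratios fall into $O(\log N)$ dyadic blocks, so one block has $T\gtrsim\Gamma/\log N$.

For every $i\in\mathcal I$,
$$b_iT/\gamma_i^2\lesssim_\kappa\rho\log^2N .$$
If $T<K\gamma_i^3$, this follows from (A.16). Otherwise it follows from Proposition 3, because $\langle v_i,x\rangle=\sqrt{b_i}\langle v_i,\xi\rangle$ and $W_2$ dominates the difference of means.

Thus $\sqrt{b_i}\lesssim_\kappa\gamma_i(\rho\log^3N/\Gamma)^{1/2}$. Using (A.16) for the first sum below, and (A.16) with Cauchy–Schwarz for the second,
$$\sum_{\mathcal I}b_i^{3/2}\lesssim_\kappa\rho^{3/2}\Gamma^{-1/2}(\log N)^{3/2},\qquad\sum_{\mathcal I}b_i^{1/2}\lesssim(\rho\Gamma)^{1/2}.$$
The factor $\Gamma$ cancels in their product. Choosing $a$ in (5) to balance the two sums,
$$S_\star^2\le\sum_{i\notin\mathcal I}b_i+\frac2{N^2}\Big(\sum_{\mathcal I}b_i^{1/2}\sum_{\mathcal I}b_i^{3/2}\Big)^{1/2}\lesssim_\kappa\mathcal E^2(\log N)^{3/4}.\qquad\square$$

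### A.7 Matching and power-law spectra (Theorem 2 and Corollary 1)

*Proof of Theorem 2.* Here all $c_k=1$, and $W_2\le\|B\|^{1/2}W_{2,C}$. So (3) gives the upper bound. If $d\ge2K$, apply Proposition 3 with $s=\gamma=1$, $M=d$ and $v$ a top eigenvector of $B$. If $d<2K$, the Gaussian target already has error $\gtrsim\sqrt{\|B\|}/N\gtrsim\sqrt{d\|B\|}/N$. □

*Proof of Corollary 1.* The first row is Theorem 2. For $A=aB^p$, the ratios are $c_k=\lambda k^{-\beta}$, with $\lambda=1/a$ and $\beta=\alpha(1-p)$.

Let $p\le1/2$ and $k_0=N^{4/(\alpha+\beta-1)}$, so that $2k_0\le d$. The first mode and the modes in $[k_0,2k_0]$ show that the squared Gaussian error is
$$\gtrsim_\alpha\ \min\{1,\lambda/N^2\}+k_0^{1-\alpha}\min\{1,k_0^\beta/(\lambda N^2)\}\ \ge\ k_0^{1-\alpha}.$$
Taking $p=0$ gives the second row. Taking $\alpha=2$ gives the lower bound $N^{-2/(3-2p)}$, which proves the last claim for $p<1/2$.

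For $p=1/2$, the same estimate gives $S_\star^2\gtrsim_\alpha k_0^{1-\alpha}$. If $\alpha\le2$, the choice $\lambda=k_0^\beta/N^2$ in (5) gives $S_\star^2\lesssim_\alpha k_0^{1-\alpha}\log N$, and Theorem 1 gives the third row.

If $\alpha>2$, take $A=B^{1/2}$. Then $\widetilde S\lesssim_\alpha1/N$, and the integrand in (3) is $\lesssim_\alpha\sigma^{-2/\alpha}$, which is integrable. Conversely, every source has error $\gtrsim1/N$, since $\bar\varepsilon_1\ge2/N$ in Appendix A.6.

Finally let $\alpha=2$ and $p>1/2$, so that $0\le\beta<1$. Fix $0<\nu<(1-\beta)/8$, and suppose that $\mathcal E_N(aB^p)<N^{-1+\nu}$ with $N$ large. The Gaussian error of the first mode forces $\gamma:=\max\{\lambda,1/\lambda\}\lesssim N^{2\nu}$. The modes $N/2<k\le N$ then form a resolved block with $s=\lambda N^{-\beta}$ and $T\gtrsim N^{1-\beta}/\gamma$, which exceeds $K\gamma^3$. Proposition 3, with $v$ the first mode, gives
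$$\mathcal E_N(aB^p)\gtrsim_\kappa N^{-1+(1-\beta)/2-3\nu}/\log N .$$
For large $N$ this contradicts the assumption. □
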